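\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathbf d}

\title{Closing Prices, Candles, and the Cost of Detecting Feedback\\ in Automated Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Aldridge's model of an automated market, $\Theta((s/\beta)^2\log(1/\delta))$ returns decide with error $\delta$ whether the feedback $\beta$ is herding or arbitrage, when news is Gaussian with scale $s\ge|\beta|$. That rate presumes that every return is recorded. We determine what detection costs when prices are recorded in bars of $m$ periods. In the same Gaussian setting, with $s$ unknown, closing prices require $\Theta(m^2(s/\beta)^2\log(1/\delta))$ bars. If the symmetric news law is also unknown, they require exponentially many bars in $m$. Highs and lows remove most of this cost. For every continuous symmetric news law of full support, the probability that a bar closes at its high or low is asymptotic to $\sqrt{2\E[L]/(\pi m)}$, where $L$ is the length of a run of losses. Counting such bars detects a sign autocorrelation of size at least $\varepsilon\in[C/m,1/2]$ from $O(\sqrt m\,\varepsilon^{-2}\log(1/\delta))$ bars. We prove a matching lower bound for all tests on open, high, low, and close prices that are valid for every such news law. The lower bound already holds for Gaussian news with occasional jumps.
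\end{abstract}

\section{Introduction}\label{sec:intro}

Aldridge~\cite{aldridge} studies an automated market in which order flow reacts to the sign of the previous return. Herding prolongs stress and arbitrage cuts it short, yet the two produce the same one-period return law. Her remedy is to use serial statistics, and she shows that under Gaussian news a simple one has the optimal sample complexity. The theorem assumes that the observer and the traders share a clock. Automated traders can react within seconds, however, while the evidence discussed in~\cite{aldridge} consists of hourly bars.

We ask how much of the detection result survives when the observer is slower than the traders. The answer depends on which entries of a bar are used. We prove that every test on closing prices, including every autocorrelation and variance ratio of bar returns, is far from optimal. An optimal distribution-free test ignores the order of the bars and reads one bit from each: whether it closed at an extreme.

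\subsection{Our results}\label{sec:results}

Returns follow $r_t=\beta\,\sgn(r_{t-1})+\eta_t$, with i.i.d.\ symmetric news of scale $s$ (Assumption~\ref{ass:noise}). The autocorrelation $\rho$ of consecutive signs has the sign of $\beta$, and a run of losses has mean length $\E[L]=2/(1-\rho)$. A bar covers a known number $m$ of periods and opens at the previous close. Its \emph{candle} consists of its open, high, low, and close. The rates below are for error $\delta\le1/8$.

\paragraph{Closing prices hide feedback (Section~\ref{sec:close}).} For Gaussian news of unknown scale and $0<|\beta|\le s$, identifying $\sgn(\beta)$ from closes takes $\Theta(m^2(s/\beta)^2\log(1/\delta))$ bars (Theorem~\ref{thm:close}). The case $m=1$ is the rate of~\cite[Theorem~4.5]{aldridge}. In elapsed time, keeping only every $m$th price multiplies the wait by $m^3$.

\paragraph{Candles see feedback (Section~\ref{sec:candle}).} Let $f_m$ be the probability that a bar closes at its high or low. We place $f_m$ between two explicit functions of $m$ and $\rho$ that do not involve the news law. For fixed $\rho$ they give
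\[
\E[L]=\frac{\pi}{2}\,m f_m^2\,\big(1+O(1/m)\big)
\]
(Theorem~\ref{thm:law}). Candles thus measure the length of episodes that begin and end inside a bar. Estimating $f_m$ identifies $\sgn(\beta)$ from $O(\sqrt m\,\rho^{-2}\log(1/\delta))$ bars whenever $|\rho|\ge C_0/m$. For Gaussian news and large $m$ this restriction can be dropped (Theorem~\ref{thm:upper}), and the test beats every test on closes by a factor of order $m^{3/2}$.

\paragraph{No distribution-free test does better (Section~\ref{sec:lower}).} Suppose a test must be correct for every news law whenever $|\rho|\ge\varepsilon$, where $C_0/m\le\varepsilon\le1/2$. Then $\Theta(\sqrt m\,\varepsilon^{-2}\log(1/\delta))$ candles are necessary and sufficient, while the number of closes must be exponential in $m$ (Corollary~\ref{cor:minimax}). Both lower bounds hold for Gaussian news contaminated by an arbitrarily small fixed fraction of large jumps (Theorem~\ref{thm:lower}). We do not prove that $\sqrt m$ is optimal for purely Gaussian news.

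\paragraph{Techniques.} (i) Rescaling the news matches the long-run variances of a herding and an arbitrage market. A local limit theorem then shows that the predictive density of the next close differs from a normal density only at order $|\beta|/(sm)$. (ii) Upward and downward runs have the same law, so successive peaks of the price form a symmetric random walk, whose records are distribution-free. (iii) Large jumps mask the ordinary returns in a candle unless an extreme occurs before the first jump or after the last. That event has probability $O(m^{-1/2})$.

\paragraph{Empirical connection.} Section~\ref{sec:empirical} evaluates the formulas for hourly bars of twelve-second periods. Stress episodes can differ fivefold between two markets whose two-hour variance ratios are $1.004$ and $0.998$.

\subsection{Related work}\label{sec:related}

The model, the formula for $\E[L]$, and the rate for $m=1$ are from~\cite{aldridge}. That aggregation weakens serial dependence is classical for linear time series~\cite{tiao} and has been documented for tick data~\cite{ticks}. Theorem~\ref{thm:close} quantifies the loss for all tests in this nonlinear model, including the variance ratio of~\cite{lo}. Its proof uses Nagaev's spectral method~\cite{nagaev}.

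The closest probabilistic work is by Lacroix-A-Chez-Toine and Mori~\cite{lm}. Building on~\cite{mori}, they extend Sparre Andersen's theorem~\cite{sa} to walks with Markov signs and i.i.d.\ step lengths that are independent of the signs. For those walks they obtain, in our notation, $f_m=F_{m-1}(\rho)$ together with its asymptotics. The function $F$ and the run decomposition in Lemma~\ref{lem:record} are theirs. In the feedback model, reversals and continuations have different size distributions, and $f_m$ is no longer exactly distribution-free (Remark~\ref{rem:two}). Theorem~\ref{thm:law} supplies the two-sided bound that replaces their identity. Those papers do not consider testing.

Highs and lows have long been used to estimate volatility~\cite{gk} and bid--ask spreads~\cite{cs}. Ardia, Guidotti, and Kroencke~\cite{agk} use the frequency with which opens and closes equal an extreme to correct spread estimates for infrequent trading. We know of no earlier minimax rate for detecting feedback from candles.

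\paragraph{Organization.} Section~\ref{sec:model} sets up the model. Section~\ref{sec:close} treats closes, Section~\ref{sec:candle} analyzes the candle test, and Section~\ref{sec:lower} proves its optimality. Sections~\ref{sec:empirical} and~\ref{sec:reg} discuss data and regulation.

\section{A feedback model observed in bars}\label{sec:model}

\paragraph{Prices.} As in~\cite[Section~3]{aldridge}, the return and its sign are
\begin{equation}\label{eq:model}
r_t=\beta D_{t-1}+\eta_t,\qquad D_t=\sgn(r_t).
\end{equation}
The log price is $X_t=r_1+\dots+r_t$, with $X_0=0$. We call $\beta>0$ herding and $\beta<0$ arbitrage.

\begin{assumption}\label{ass:noise}
The variables $\eta_t/s$ are i.i.d.\ with a continuous, strictly increasing, symmetric distribution function $G$. The sign $D_0$ is uniform on $\{\pm1\}$ and independent of them.
\end{assumption}

Put $q=G(\beta/s)$ and $\rho=2q-1$. A stress episode at threshold zero is a maximal run of negative returns. Its length $L$ satisfies $\Prob(L=j)=q^{j-1}(1-q)$, so $\E[L]=2/(1-\rho)$. Almost surely no two prices coincide.

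\begin{definition}[Bars]\label{def:bar}
Bar $k$ consists of the prices $X_{(k-1)m},\dots,X_{km}$. Its \emph{open} and \emph{close} are the first and last of these, and its \emph{high} and \emph{low} are the largest and smallest. Its return is $R_k=X_{km}-X_{(k-1)m}$.
\end{definition}

The open equals the previous close because a pool's price does not move between batches. A feed that reported the first new price as the open would disclose one individual return per bar, and our lower bounds do not cover it.

\begin{lemma}[Independent blocks]\label{lem:iid}
The variables $Y_t=D_{t-1}r_t$ are i.i.d.\ copies of $Y=\beta+\eta_1$, independent of $D_0$. If a statistic of a block of returns is unchanged when all of them are negated, then its values on disjoint blocks are i.i.d.
\end{lemma}

\begin{proof}
As in~\cite[Lemma~4.1]{aldridge}, $Y_t=\beta+D_{t-1}\eta_t$ has the law of $Y$ given the past, by symmetry. Since $r_t=D_{t-1}Y_t$ and $D_t=D_{t-1}\sgn(Y_t)$, the $Y_t$ in a block determine its returns up to one common sign.
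\end{proof}

\paragraph{Tools.} Write $u_k=\binom{2k}{k}4^{-k}$. Then $\sum_ku_kz^k=(1-z)^{-1/2}$, $u_k\le(k+1)^{-1/2}$, and $u_k\sim(\pi k)^{-1/2}$. We use two published results.
\begin{itemize}[leftmargin=1.2em]
\item \textbf{Sparre Andersen}~\cite{sa}. If a walk $0=W_0,W_1,\dots,W_k$ has i.i.d.\ symmetric atomless steps, then $W_0$ is its minimum with probability $u_k$. By reflection and reversal, the same holds for either endpoint and either extreme.
\item \textbf{Bretagnolle--Huber}~\cite{tsybakov}. Every test between laws $P$ and $Q$ errs with probability at least $\frac14e^{-\KL(P\|Q)}$ under one of them.
\end{itemize}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The standard normal density and distribution function are $\varphi$ and $\Phi$.

\section{Closing prices hide feedback}\label{sec:close}

In this section $G=\Phi$ and $b=\beta/s\in[-1,1]$. Hence $|\rho|\le0.69$ and $0.68|b|\le|\rho|\le0.8|b|$. With $\kappa=\beta/(1-\rho)$,
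\begin{equation}\label{eq:mart}
X_m=\sum_{t=1}^mD_{t-1}\big(Y_t+\kappa\sgn(Y_t)-\kappa\big)+\kappa(D_0-D_m).
\end{equation}
The sum is a martingale because $\beta+\kappa\rho-\kappa=0$. Therefore $\E[X_m^2\mid D_0]/m$ converges to
\begin{equation}\label{eq:v}
s^2v(b):=\Var\big(Y+\kappa\sgn(Y)\big)=\E[Y^2]+2\kappa\,\E|Y| .
\end{equation}
The function $v$ is smooth and positive, and $v(0)=1$. Let $P_b$ be the market with $s=v(b)^{-1/2}$ and $\beta=bs$. All these markets have long-run variance one, and $P_0$ is the standard Gaussian random walk.

Let $p_d$ be the density of $Z=X_m/\sqrt m$ under $P_b$ given $D_0=d$, and let
\[
h_d(x)=p_d(x)\,\E[D_m\mid Z=x,\ D_0=d].
\]

\begin{lemma}[The law of one bar]\label{lem:local}
There are an absolute $m_0$ and numbers $\alpha_b$ with $|\alpha_b|\le C|b|$ such that, for $m\ge m_0$, $|b|\le1$, $d=\pm1$, and $|x|\le\log m$,
\[
\Big|\frac{p_d(x)}{\varphi(x)}-1-\frac{d\,\alpha_bx}{\sqrt m}\Big|\le\frac{C|b|(1+x^4)}{m},
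\qquad
\frac{|h_d(x)|}{\varphi(x)}\le\frac{C(1+|x|)}{\sqrt m}.
\]
Moreover, $P_b(|Z|>\log m\mid D_0=d)\le Ce^{-(\log m)^2/2}$.
\end{lemma}

\begin{proof}
For complex $\theta$, let $T_b(\theta)$ be the $2\times2$ matrix with entries $\E[e^{\theta r_1};D_1=d'\mid D_0=d]$. Put $\one=(1,1)^\top$ and $\dd=(1,-1)^\top$. The Laplace transforms of $p_d$ and $h_d$ at $z$ are the $d$-entries of $T_b(z/\sqrt m)^m\one$ and $T_b(z/\sqrt m)^m\dd$. We invert along the line $z=x+i\omega$:
\begin{equation}\label{eq:invert}
p_d(x)=\frac1{2\pi}\int_{\mathbb R}e^{-zx}\big(T_b(z/\sqrt m)^m\one\big)_d\,d\omega,
\end{equation}
and likewise for $h_d$. The high-frequency bound below shows that the integrals converge absolutely.

\emph{Spectrum.} The matrix $T_b(0)$ has eigenvectors $\one$ and $\dd$, with eigenvalues $1$ and $\rho$. The gap is uniform in $b$. So on a fixed disc $|\theta|\le\theta_0$ we have
\[
T_b^j=\lambda_b^j\Pi_b+\mu_b^j(I-\Pi_b),\qquad|\lambda_b-1|\le0.1,\quad|\mu_b|\le0.8,
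\]
where the eigenvalue $\lambda_b$ and its projection $\Pi_b$ are analytic in $\theta$ and smooth in $b$. Swapping the two states replaces $\theta$ by $-\theta$. Hence $\lambda_b$ is even and $\Pi_b'(0)\one=\alpha_b\dd$ for some $\alpha_b$. Differentiating $T_b^j\one$ twice at zero gives $\E[X_j^2\mid D_0]=j\lambda_b''(0)+O(1)$, so $\lambda_b''(0)=1$. At $b=0$ we have $\lambda_0=e^{\theta^2/2}$ and $\Pi_0\one=\one$ for all $\theta$. Smoothness in $b$ now yields $|\alpha_b|\le C|b|$ and
\[
\log\lambda_b=\tfrac12\theta^2+O(|b||\theta|^4),\qquad
\Pi_b\one=\one+\alpha_b\theta\,\dd+O(|b||\theta|^2),\qquad
\Pi_b\dd=O(|\theta|).
\]

\emph{Low frequencies.} If $|\omega|\le m^{1/5}$ and $m$ is large, then $|z|/\sqrt m\le\theta_0$ and $|z|^4/m\le1$. At $\theta=z/\sqrt m$ we obtain
\begin{align}
(T_b^m\one)_d-e^{z^2/2}&=e^{z^2/2}\Big[\frac{d\,\alpha_bz}{\sqrt m}+O\Big(\frac{|b|(1+|z|^4)}m\Big)\Big]+O(|b|\,0.8^m),\label{eq:low}\\
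(T_b^m\dd)_d&=e^{z^2/2}\,O\big(|z|/\sqrt m\big)+O(0.8^m).\notag
\end{align}
Here $e^{z^2/2}=(T_0^m\one)_d$ is the transform of $\varphi$, and $e^{z^2/2-zx}=e^{-(x^2+\omega^2)/2}$. Integrating over these $\omega$ gives the claimed estimates for $p_d-\varphi$ and $h_d$, up to additive errors $O(|b|e^{-cm^{2/5}})$ and $O(e^{-cm^{2/5}})$, respectively.

\emph{High frequencies.} Each entry of $T_b(z/\sqrt m)$ is the corresponding entry of $T_b(x/\sqrt m)$ times a characteristic function evaluated at $\omega/\sqrt m$. The underlying law is a normal law conditioned on a half-line, with parameters in a compact set. Such a characteristic function has modulus at most $(1+cy^2)^{-1/2}$ at $y$. This follows from Taylor's formula near zero, integration by parts near infinity, and compactness in between.

In the maximum row-sum norm, the spectral decomposition gives $\|T_b(x/\sqrt m)^j\|\le Ce^{Cx^2}$ for $j\le m$. Also $\|T_b(\theta)-T_0(\theta)\|\le C|b|$ whenever $|\mathrm{Re}\,\theta|\le1$, because the two densities of $Y$ differ by $O(|b|)$ in $L^1(e^{|y|}dy)$. Expanding $T_b^m-T_0^m=\sum_{j<m}T_b^j(T_b-T_0)T_0^{m-1-j}$ at $\theta=z/\sqrt m$, we get
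\[
\|T_b^m-T_0^m\|\le C|b|\,m\,e^{Cx^2}\Big(1+\frac{c\omega^2}m\Big)^{-(m-1)/2},\qquad
\|T_b^m\|\le Ce^{Cx^2}\Big(1+\frac{c\omega^2}m\Big)^{-m/2}.
\]
Since $|x|\le\log m$, the integrals of these bounds over $|\omega|>m^{1/5}$ are again $O(|b|e^{-cm^{2/5}})$ and $O(e^{-cm^{2/5}})$. All additive errors are absorbed because $\varphi(x)\ge ce^{-(\log m)^2/2}$.

The tail bound is Markov's inequality with~\eqref{eq:low} at $z=\pm\log m$.
\end{proof}

The sign at a bar boundary affects the next close at order $|b|/\sqrt m$, but earlier closes reveal that sign only at order $1/\sqrt m$. The next proof multiplies these two losses.

\begin{theorem}[Tight sample complexity from closes]\label{thm:close}
Let news be Gaussian, and let $m\ge1$, $0<b\le1$, and $\delta<1/4$.
\begin{enumerate}[label=(\roman*)]
\item There is a test on $R_1,\dots,R_n$, using neither $s$ nor $b$, that identifies $\sgn(\beta)$ with error at most $\delta$ whenever $|\beta|/s=b$ and $n\ge Cm^2b^{-2}\log(1/\delta)$.
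\item Every test on $R_1,\dots,R_n$ has error larger than $\delta$ under $P_b$ or under $P_{-b}$ unless
\[
n\ge c\,\frac{m^2}{b^2}\log\frac1{4\delta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The products $R_{2j-1}R_{2j}$ are i.i.d.\ by Lemma~\ref{lem:iid}. The conditional mean of $R_2$ at time $m$ is $\beta D_m\sum_{j<m}\rho^j$, and $\E[r_tD_m]=\rho^{m-t}\E|Y|$ for $t\le m$. Hence
\begin{equation}\label{eq:cov}
\E[R_1R_2]=\beta\,\E|Y|\Big(\frac{1-\rho^m}{1-\rho}\Big)^2 .
\end{equation}
This has the sign of $\beta$ and absolute value at least $cbs^2$. Burkholder's inequality applied to~\eqref{eq:mart} gives $\E[R_1^2R_2^2]\le\E[R_1^4]\le Cm^2s^4$. Split the products into $\lceil8\log(1/\delta)\rceil$ equal groups. By Chebyshev's inequality, each group mean has the right sign with probability at least $3/4$. By Hoeffding's inequality, the majority errs with probability at most $\delta$.

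(ii) We show that the laws of the closes satisfy
\begin{equation}\label{eq:KL}
\KL(P_0\|P_b)\le Cnb^2/m^2\qquad\text{for all }|b|\le1.
\end{equation}
This suffices. One of the test's two answers has $P_0$-probability at least $1/2$, and that answer is wrong under one of $P_{\pm b}$. If it has probability at most $\delta$ there, data processing makes the divergence at least $\frac12\log\frac1\delta-\log2=\frac12\log\frac1{4\delta}$.

For bounded $m$, even the full path has divergence at most $Cnmb^2$, since the conditional means and variances of its Gaussian returns differ by $O(|b|)$. So assume $m$ is large.

Put $Z_k=R_k/\sqrt m$, and let $\pi_k$ be the $P_b$-conditional mean of $D_{(k-1)m}$ given $Z_1,\dots,Z_{k-1}$. The predictive density of $Z_k$ under $P_b$ is
\[
p^{(k)}=\tfrac{1+\pi_k}2\,p_{1}+\tfrac{1-\pi_k}2\,p_{-1}.
\]
If $h^{(k)}$ is the same mixture of $h_{\pm1}$, then $\pi_1=0$ and $\pi_{k+1}=h^{(k)}(Z_k)/p^{(k)}(Z_k)$. Lemma~\ref{lem:local} gives $p^{(k)}\ge\varphi/2$ on $|x|\le\log m$, so $|\pi_{k+1}|\le C(1+|Z_k|)/\sqrt m$ when $|Z_k|\le\log m$. Otherwise $|\pi_{k+1}|\le1$. Under $P_0$ the $Z_k$ are i.i.d.\ standard normal, and therefore
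\begin{equation}\label{eq:filter}
\E_0[\pi_k^2]\le C/m.
\end{equation}

Let $\Psi(y)=y-1-\log y$. By the chain rule, $\KL(P_0\|P_b)=\sum_k\E_0\int\varphi\,\Psi(p^{(k)}/\varphi)$. Since $\Psi(y)\le(y-1)^2$ for $y\ge1/2$, Lemma~\ref{lem:local} gives
\[
\int_{|x|\le\log m}\varphi\,\Psi(p^{(k)}/\varphi)\le Cb^2\Big(\frac{\pi_k^2}m+\frac1{m^2}\Big).
\]
By~\eqref{eq:filter}, the expectation of the right side is at most $Cb^2/m^2$.

For the remaining $x$, let $\ell_d$ be the likelihood ratio of $P_b$ to $P_0$ for $(r_1,\dots,r_m)$ given $D_0=d$. Then $p_d(Z)/\varphi(Z)=\E_0[\ell_d\mid Z]$. By convexity of $\Psi$ and the inequality $\Psi(\ell)\le(1+\ell)(\log\ell)^2$,
\[
\int_{|x|>\log m}\varphi\,\Psi(p^{(k)}/\varphi)\le\max_d\E_0\big[(1+\ell_d)(\log\ell_d)^2;\ |Z|>\log m\big].
\]
Because $|s-1|\le C|b|$, we have $|\log\ell_d|\le C|b|\sum_{t\le m}(1+r_t^2)$. Its fourth moment is at most $Cb^4m^4$ under both laws. Cauchy--Schwarz and the tail bound of Lemma~\ref{lem:local} bound the last display by $Cb^2m^2e^{-(\log m)^2/4}\le Cb^2/m^2$. This proves~\eqref{eq:KL}.
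\end{proof}

The markets $P_b$ and $P_{-b}$ have different news scales. An observer who knew $s$ could compare $\Var(R_1)$ with $ms^2$ instead. But $s$ describes single periods, which are not observed.

\section{Candles see feedback}\label{sec:candle}

We return to a general news law. Call $n\ge1$ a \emph{record} if $X_n>X_j$ for all $0\le j<n$. Let $a_n^\pm$ be the probability that $n$ is a record given $D_0=\pm1$, and set $a_0^+=1$, $a_0^-=0$. By symmetry, a bar of length $n\ge1$ closes at its high or low with probability
\[
f_n=a_n^++a_n^- ,
\]
and we put $f_0=1$. With $x(y)=1-(1-\rho)y$, define
\[
F_n(\rho)=\frac2\pi\int_0^1x(y)^n\sqrt{\frac{1-y}y}\,dy,\qquad
K_n(\rho)=\frac2\pi\int_0^1x(y)^n\sqrt{y(1-y)}\,dy .
\]
Then
\begin{equation}\label{eq:FK}
F_n'(\rho)=nK_{n-1}(\rho),\qquad F_n-F_{n+1}=(1-\rho)K_n .
\end{equation}
Since $x(y)+x(1-y)=1+\rho>0$, pairing $y$ with $1-y$ shows that $K_n>0$. So $F_n(\rho)$ is nondecreasing in $\rho$ and decreasing in $n$. Laplace's method at $y=0$ gives
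\begin{equation}\label{eq:laplace}
F_n(\rho)=\frac{2+O(1/n)}{\sqrt{\pi(1-\rho)n}},\qquad K_n(\rho)=\Theta\big((n+1)^{-3/2}\big),
\end{equation}
uniformly for $\rho$ in compact subsets of $(-1,1)$.

The first step adapts the argument of~\cite{lm}.

\begin{lemma}[Records after an up-move]\label{lem:record}
Under Assumption~\ref{ass:noise}, for every $n\ge0$,
\[
a_n^+=\frac1\pi\int_0^1\frac{x(y)^n}{\sqrt{y(1-y)}}\,dy,\qquad a_{n+1}^+-\rho\,a_n^+=(1-q)F_n(\rho).
\]
In particular, at $\rho=0$ we have $a_n^+=u_n$ and $F_n(0)=2u_{n+1}$.
\end{lemma}

\begin{proof}
Let $D_0=1$, and count time $0$ as a record. Call $t\ge0$ a \emph{peak} if $D_t=1$ and $D_{t+1}=-1$, and list the peaks as $t_0<t_1<\cdots$. For $0<z<1$ we have $\E[z^{t_0}]=(1-q)/(1-qz)$.

After $t_0$, cut the sequence $(Y_t)$ just before each negative term. The pieces are i.i.d., and they correspond to the alternating downward and upward runs of the price. Let $L_i$ be the length of piece $i$ and $V_i$ the sum of its $|Y_t|$. Then
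\[
t_k-t_0=\sum_{i\le2k}L_i,\qquad X_{t_k}-X_{t_0}=\sum_{i\le k}(V_{2i}-V_{2i-1}),\qquad g:=\E[z^{L_1}]=\frac{(1-q)z}{1-qz}.
\]
A peak is a record exactly when it is higher than all earlier peaks. Reweight the law of each of the first $2k$ pieces by $z^{L_i}/g$. The pieces remain i.i.d., so the differences $V_{2i}-V_{2i-1}$ are i.i.d., symmetric, and atomless. By Sparre Andersen's theorem,
\[
\sum_{k\ge0}\E[z^{t_k};\ t_k\text{ is a record}]=\frac{1-q}{1-qz}\sum_{k\ge0}u_kg^{2k}=\frac{1-q}{\sqrt{(1-z)(1-\rho z)}}.
\]
A record at time $n$ is a peak exactly when $Y_{n+1}<0$. So the left side equals $(1-q)\sum_na_n^+z^n$.

The first formula follows by comparing coefficients in the elementary integral
\[
\frac1\pi\int_0^1\frac{dy}{(1-zx(y))\sqrt{y(1-y)}}=\frac1{\sqrt{(1-z)(1-\rho z)}}.
\]
The second follows from $x(y)-\rho=2(1-q)(1-y)$.
\end{proof}

A candle does not show the sign that precedes it, and $a_n^-$ does depend on the news law. We next bound that dependence.

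\begin{theorem}[Closing at an extreme measures stress]\label{thm:law}
Under Assumption~\ref{ass:noise}, for every $m\ge1$:
\begin{enumerate}[label=(\roman*)]
\item With $L$ the length of a stress episode,
\[
F_m(\rho)\le f_m\le\bar F_m(\rho):=\E\big[F_{(m-L)^+}(\rho)\big].
\]
Both bounds depend only on $m$ and $\rho$, and both are nondecreasing in $\rho$.
\item Uniformly over news laws and over $\rho$ in compact subsets of $(-1,1)$, we have $\bar F_m-F_m=O(m^{-3/2})$ and
\[
f_m=\sqrt{\frac{2\,\E[L]}{\pi m}}\,\big(1+O(1/m)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Condition on the first return. If $r_1>0$, then $n$ is a record with probability $a_{n-1}^+$. If $r_1=-y<0$, then $n$ must be a record of the path started at time $1$, and $X_n$ must also exceed $X_0$. The probability is then $a_{n-1}^--\chi_n(y)$ for some function $0\le\chi_n\le a_{n-1}^-$. Both statements hold at $n=1$ by our conventions. Thus
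\begin{align}
a_n^+&=q\,a_{n-1}^++(1-q)\,a_{n-1}^--\E[\chi_n(|Y|);\,Y<0],\label{eq:plus}\\
a_n^-&=(1-q)\,a_{n-1}^++q\,a_{n-1}^--\E[\chi_n(|Y|);\,Y>0].\label{eq:minus}
\end{align}
Drop the last term of~\eqref{eq:plus} at $n=m+1$. With Lemma~\ref{lem:record}, this gives
\[
(1-q)f_m\ge a_{m+1}^+-\rho\,a_m^+=(1-q)F_m .
\]
Dropping the last term of~\eqref{eq:minus} gives $a_n^-\le qf_{n-1}-\rho\,a_{n-1}^+$, and so
\[
f_n\le qf_{n-1}+(1-q)F_{n-1}.
\]
Iterating from $f_0=F_0=1$ yields $f_m\le\sum_{j=1}^mq^{j-1}(1-q)F_{m-j}+q^m=\bar F_m$. The function $\bar F_m$ is nondecreasing because $L$ increases stochastically with $\rho$, while $F_n(\rho)$ is nondecreasing in $\rho$ and decreasing in $n$.

(ii) By~\eqref{eq:FK} and~\eqref{eq:laplace}, $\bar F_m-F_m=(1-\rho)\sum_{j=1}^mq^{j-1}K_{m-j}=O(m^{-3/2})$. Now use the estimate for $F_m$ in~\eqref{eq:laplace} and $\E[L]=2/(1-\rho)$.
\end{proof}

Without feedback, $f_m=2u_m$. Let $\hat f$ be the fraction of $n$ bars that close at their high or low. The \emph{candle test} reports herding if $\hat f>2u_m$ and arbitrage otherwise. Its only input besides the data is $m$.

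\begin{theorem}[Detection from candles]\label{thm:upper}
There are absolute constants $C_0$, $C_1$, and $m_1$ such that the candle test has error at most $\delta$ whenever
\[
n\ge C_1\frac{\sqrt m}{\rho^2}\log\frac1\delta
\]
and either of the following holds:
\begin{enumerate}[label=(\roman*)]
\item the news satisfies Assumption~\ref{ass:noise} and $|\rho|\ge C_0/m$;
\item the news is Gaussian, $0<|\beta|\le s$, and $m\ge m_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:iid}, $n\hat f\sim\mathrm{Bin}(n,f_m)$. We show in both cases that
\begin{equation}\label{eq:gap}
\sgn(\rho)\,(f_m-2u_m)\ge c|\rho|/\sqrt m .
\end{equation}
Since $u_m=\Theta(m^{-1/2})$, the multiplicative Chernoff bound then gives error at most $\exp(-cn\rho^2/\sqrt m)$.

(i) Put $\varepsilon=|\rho|/2<1/2$. We apply~\eqref{eq:FK}, \eqref{eq:laplace}, and Theorem~\ref{thm:law}(ii) on the interval $[-\frac12,\frac12]$, and use $2u_m=F_{m-1}(0)=F_m(0)+O(m^{-3/2})$. By Theorem~\ref{thm:law}(i),
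\begin{align*}
f_m&\ge F_m(\varepsilon)\ge2u_m+c\varepsilon m^{-1/2}-Cm^{-3/2}&&\text{if }\rho>0,\\
f_m&\le\bar F_m(-\varepsilon)\le2u_m-c\varepsilon m^{-1/2}+Cm^{-3/2}&&\text{if }\rho<0.
\end{align*}
This gives~\eqref{eq:gap} when $C_0$ is large enough.

(ii) Rescale so that $s=1$, and recall that $|\rho|\le0.69$ and $|\beta|\le C|\rho|$. Let $\Delta_j=a_j^+-a_j^-$. Adding and subtracting~\eqref{eq:plus} and~\eqref{eq:minus} gives
\[
\E[\chi_j(|Y|)]=f_{j-1}-f_j,\qquad\Delta_j=\rho\,\Delta_{j-1}+\E[\chi_j(|Y|)\sgn(Y)].
\]
By Theorem~\ref{thm:law}(ii), $f_{j-1}-f_j\le Cj^{-3/2}$ and $\chi_j\le f_{j-1}\le Cj^{-1/2}$. Hence $\E[\chi_j(|Y|)^2]\le Cj^{-2}$. For Gaussian news, the conditional mean of $\sgn(Y)$ given $|Y|$ is $\tanh(\beta|Y|)$. Cauchy--Schwarz therefore gives
\[
|\Delta_j-\rho\,\Delta_{j-1}|\le|\beta|\,\E\big[|Y|\,\chi_j(|Y|)\big]\le C|\rho|/j .
\]
Since $\Delta_0=1$, it follows that $|\Delta_m|\le|\rho|^m+C|\rho|\sum_{j=1}^m|\rho|^{m-j}/j\le C|\rho|/m$.

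By Lemma~\ref{lem:record} and Laplace's method,
\[
\frac{\partial a_m^+}{\partial\rho}=\frac m\pi\int_0^1x(y)^{m-1}\sqrt{\frac y{1-y}}\,dy\ge\frac c{\sqrt m}
\]
for $|\rho|\le0.69$ and large $m$. As $a_m^+=u_m$ at $\rho=0$ and $f_m=2a_m^+-\Delta_m$, we obtain~\eqref{eq:gap} for large $m$.
\end{proof}

For $m<m_1$ one can use Theorem~\ref{thm:close}(i) instead. So under Gaussian news with $0<|\beta|\le s$, a sample of $O(\sqrt m\,(s/\beta)^2\log(1/\delta))$ candles suffices for every $m$.

\begin{remark}[The law is not exactly distribution-free]\label{rem:two}
For $m=2$,
\[
f_2=\Prob(Y_2>0)+\Prob(Y_2<-|Y_1|)=q+\tfrac12\Prob(Y_1+Y_2<0).
\]
Let the news concentrate near the two points $\pm10|\beta|$, so that $\rho\to0$. Then $f_2\to5/8=F_2(0)$ under herding, and $f_2\to7/8=\bar F_2(0)$ under arbitrage. Both bounds in Theorem~\ref{thm:law}(i) are approached, and the candle test, whose threshold is $3/4$, gives the wrong answer. Some lower bound on $|\rho|$ is thus needed in Theorem~\ref{thm:upper}(i).
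\end{remark}

\begin{remark}[Volatility clustering across bars]\label{rem:cluster}
Theorem~\ref{thm:upper}(i) holds with $\varepsilon$ in place of $\rho$ if $(\beta,s,G)$ is chosen afresh from the past at the start of each bar, provided that $\beta$ keeps its sign and $|\rho|\ge\varepsilon\ge C_0/m$ throughout. Indeed, \eqref{eq:gap} then holds for each bar conditionally on the past, so the count is stochastically bounded by a binomial variable in the required direction.
\end{remark}

\section{No distribution-free test does better}\label{sec:lower}

The candle test discards the sizes of all price moves and all dependence between bars. We now show that this loses only a constant factor in the worst case. For $0<\gamma\le1/4$, let the news have law
\[
G_{\gamma,M}=(1-\gamma)\,N(0,1)+\gamma\,N(0,M^2),
\]
which satisfies Assumption~\ref{ass:noise}. Call a period a \emph{jump} if its news comes from the second component, and \emph{calm} otherwise.

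\begin{theorem}[Lower bounds under jumps]\label{thm:lower}
Let $m,n\ge1$, $0<\varepsilon\le1/2$, $0<\gamma\le1/4$, and $\delta<1/4$. The two markets with news $G_{\gamma,M}$ and $\beta=\pm2\varepsilon$ have $|\rho|\ge\varepsilon$. For all sufficiently large $M$:
\begin{enumerate}[label=(\roman*)]
\item every test on $n$ candles has error larger than $\delta$ in one of these markets unless
\[
n\ge\frac{\gamma^{3/2}}{64}\cdot\frac{\sqrt m}{\varepsilon^2}\log\frac1{4\delta};
\]
\item every test on $n$ closes has error larger than $\delta$ in one of them unless
\[
n\ge\frac{(1-\gamma)^{-m}}{8(m+1/\gamma)\,\varepsilon^2}\log\frac1{4\delta}.
\]
\end{enumerate}
The tests may depend on the news law and on $|\beta|$.
\end{theorem}

\begin{proof}
Write $b=2\varepsilon\le1$. Then $|\rho|\ge\frac34(2\Phi(b)-1)\ge\frac34\cdot0.68\,b\ge\varepsilon$. All limits below are taken as $M\to\infty$ with the other parameters fixed.

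\emph{Removing feedback from jumps.} Modify each market so that the return at a jump is $M\zeta_t$, with $\zeta_t$ i.i.d.\ standard normal, rather than $\beta D_{t-1}+M\zeta_t$. The divergence between the original and modified paths is at most $nmb^2/(2M^2)$, so their total variation distance tends to zero. We work with the modified markets. In them the calm returns do not depend on $M$, and they depend on the $\zeta_t$ only through their signs.

\emph{The shape of a candle.} Consider a bar with $N$ jumps, and measure prices from its open. Let $0=W_0,W_1,\dots,W_N$ be the partial sums of its $\zeta_t$. Let $\tau^+$ and $\tau^-$ be the indices of their maximum and minimum. The jumps divide the bar into calm \emph{stretches} $0,\dots,N$, some of which may contain no returns. Each price in stretch $j$ is $MW_j$ plus a sum of calm returns. So, with probability tending to one, the high is the highest price of stretch $\tau^+$ and the low is the lowest price of stretch $\tau^-$. We may take this as their definition, at a cost of $o(1)$ in total variation.

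Let $\mathcal J=\{\tau^+,\tau^-,N\}\setminus\{0\}$. Assign to each $j\in\mathcal J$ an \emph{anchor}: the close if $j=N$, and otherwise the one extreme attained in stretch $j$. The anchor equals $MW_j+A_j$, where $A_j$ depends only on the jump times, the calm returns, and $\tau^\pm$. An extreme that is not an anchor lies in stretch $0$ or stretch $N$. In the first case it is a function of the returns in stretch $0$. In the second case its distance from the close is a function of the returns in stretch $N$. Hence the candle is a fixed function of
\begin{itemize}[leftmargin=1.2em]
\item $N$, $\tau^\pm$, and the anchors;
\item the returns in stretch $0$, if $0\in\{\tau^+,\tau^-\}$;
\item the returns in stretch $N$, if $N\in\{\tau^+,\tau^-\}$.
\end{itemize}

\emph{The anchors forget the calm returns.} Condition on $D_0$, all jump times and signs, and all calm returns. The $|\zeta_t|$ are then i.i.d.\ half-normal. They still have a joint density after we also condition on the discrete variables $\tau^\pm$ of all bars. The vector $W$ that lists $(W_j)_{j\in\mathcal J}$ for all bars is a linear image of them of full row rank. It therefore has a conditional density, which does not depend on $M$. The corresponding vector $A$ is fixed by the conditioning.

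Translation is continuous in $L^1$, so the conditional total variation distance between $W+A/M$ and $W$ tends to zero. By dominated convergence, setting every $A_j$ to zero changes the joint law of the $n$ candles by $o(1)$ in total variation. Call the result the \emph{reduced candles}.

\emph{Counting the exposed returns.} Call a calm return \emph{exposed} if it appears in the list above. Whenever stretch $0$ of a bar is listed, also expose the calm returns preceding that bar, back to the previous jump or to time $0$. Let $\mathcal S$ consist of $D_0$, the jump times, the $\zeta_t$, and the exposed returns. The reduced candles are the same function of $\mathcal S$ in both markets.

The jump times and the $\zeta_t$ have the same law in both markets, and they determine which periods are exposed. The predecessor of an exposed period is exposed, is a jump, or is time $0$. So, given $D_0$, the jumps, and the earlier exposed returns, an exposed return has law $N(\pm bD_{t-1},1)$ with $D_{t-1}$ known. By the chain rule, the divergence between the two laws of $\mathcal S$ is
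\begin{equation}\label{eq:exposed}
2b^2\,\E[\text{number of exposed returns}].
\end{equation}

Fix a bar. Given the jump times, each of the events $0\in\{\tau^+,\tau^-\}$ and $N\in\{\tau^+,\tau^-\}$ has probability at most $2u_N\le2/\sqrt{N+1}$, by Sparre Andersen's theorem. Since $N\sim\mathrm{Bin}(m,\gamma)$, we have $\E[1/(N+1)]\le1/(\gamma m)$. The lengths of the first and last stretches are dominated by geometric variables with second moment at most $2/\gamma^2$. The calm run preceding the bar has mean length at most $1/\gamma$ and is independent of the bar's jumps. By Cauchy--Schwarz, the expected number of returns exposed on account of this bar is at most
\[
\frac2{\sqrt{\gamma m}}\cdot\frac{1+2\sqrt2}{\gamma}\le\frac8{\gamma^{3/2}\sqrt m}.
\]
So~\eqref{eq:exposed} is at most $64n\varepsilon^2\gamma^{-3/2}m^{-1/2}$. By the Bretagnolle--Huber inequality, every test on the original candles errs in one of the markets with probability at least
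\[
\tfrac14\exp\big(-64n\varepsilon^2\gamma^{-3/2}m^{-1/2}\big)-o(1),
\]
where the $o(1)$ does not depend on the test. If the inequality in (i) fails, this exceeds $\delta$ for large $M$.

\emph{Closes.} The close is an anchor whenever $N\ge1$. For (ii) it is therefore enough to expose the bars with no jump, together with the calm runs that precede them. Then~\eqref{eq:exposed} is at most $8n\varepsilon^2(1-\gamma)^m(m+1/\gamma)$, and the same argument applies.
\end{proof}

\begin{corollary}[The distribution-free cost of detection]\label{cor:minimax}
Let $C_0/m\le\varepsilon\le1/2$ and $\delta\le1/8$. To identify $\sgn(\beta)$ with error at most $\delta$ in every market that satisfies Assumption~\ref{ass:noise} and has $|\rho|\ge\varepsilon$,
\[
\Theta\Big(\frac{\sqrt m}{\varepsilon^2}\log\frac1\delta\Big)
\]
candles are necessary and sufficient. From closes alone, $\Omega\big((4/3)^mm^{-1}\varepsilon^{-2}\log(1/\delta)\big)$ bars are necessary.
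\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:upper}(i) with Theorem~\ref{thm:lower} at $\gamma=1/4$. For $\delta\le1/8$ we have $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$.
\end{proof}

\section{Connection to empirical evidence}\label{sec:empirical}

Aldridge~\cite[Section~7]{aldridge} reports two-hour variance ratios between $1.010$ and $1.017$ and finds no net feedback at the hourly horizon. By Theorem~\ref{thm:close}, such a finding says little about traders who react much faster than once an hour. The figures below come from our formulas; we have not analyzed market data.

\paragraph{What hourly closes show.} Take twelve-second periods, so $m=300$, and the Gaussian example $\beta=\pm s$ of~\cite{aldridge}. Stress episodes last $6.3$ periods on average under herding and $1.2$ under arbitrage. By~\eqref{eq:v} and~\eqref{eq:cov}, the two-hour variance ratios are about $1.004$ and $0.998$. With two years of hourly bars their standard error is about $0.008$, which exceeds the difference.

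\paragraph{What hourly candles show.} By Theorem~\ref{thm:law}, about $11.6\%$ of bars close at an extreme under herding and about $5.0\%$ do so under arbitrage. The threshold $2u_{300}$ is $6.5\%$. After $2{,}000$ bars, roughly twelve weeks, the nearer of the two means is three standard deviations from the threshold.

\paragraph{What an application must check.} Volatility clustering, which~\cite{aldridge} finds in the data, does not affect the candle test when volatility changes only between bars (Remark~\ref{rem:cluster}). Volatility that changes within a bar can alter $f_m$, as can price grids and periods without trades. These effects lie outside Assumption~\ref{ass:noise}. Our theorems also do not cover the markets with riders and market makers in~\cite[Sections~5--6]{aldridge}, where flow depends on two past signs.

\section{Implications for regulation}\label{sec:reg}

A regulator who has every return should use the sign-agreement test of~\cite{aldridge}. When only bars are kept, the choice of statistic changes the order of the waiting time. Relative to full data, the elapsed time needed for distribution-free detection grows like $m^{3/2}$ with candles and at least exponentially with closes (Corollary~\ref{cor:minimax}). Even under Gaussian news of unknown scale, it grows like $m^3$ with closes (Theorem~\ref{thm:close}). A reporting standard meant to expose herding should therefore retain highs and lows, along with the number of periods in each bar.

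\section{Conclusion}\label{sec:conclusion}

The optimality of serial return statistics in the feedback model depends on observing the market at the speed of its traders. On long bars, the frequency of closing at an extreme estimates the length of stress episodes and attains the optimal distribution-free detection rate for $C_0/m\le\varepsilon\le1/2$. Two cases remain open: the optimal rate from candles when news is exactly Gaussian, and the distribution-free rate when $\varepsilon$ is much smaller than $1/m$.

\end{document}
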